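\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{maintheorem}{Theorem}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\BQE}{\mathsf{BQE}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\SIZE}{\mathsf{SIZE}}
\newcommand{\Ppoly}{\mathsf{P}/\mathsf{poly}}
\newcommand{\pmo}{\{\pm 1\}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

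\title{A short proof that quantum learning algorithms\\ imply circuit lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Grilo, Gur, Oliveira, and Sundaram (FOCS 2021) proved that if the polynomial-size circuits of a class $\CC$ can be learned with advantage $\gamma$ in quantum time $T \ll \gamma^2 2^n/n$, then $\BQE \nsubseteq \CC[n^k]$ for every $k$. Their proof builds a pseudorandom generator against uniform quantum computation, and its main ingredient is a quantum extension of the local list-decoder for direct product codes.

We give a short, self-contained proof of the full theorem. It uses no list decoding, no Goldreich--Levin algorithm, and no recursion over descriptions of quantum circuits. Our reductions never fix their random choices, so it makes no difference that quantum randomness cannot be fixed. Hardness amplification comes down to one application each of the Cauchy--Schwarz and Chebyshev inequalities.
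\end{abstract}

\section{Introduction}

An algorithm that learns a class of circuits has found a weakness of that class, and one may hope to turn the weakness into a lower bound. Oliveira and Santhanam \cite{OS17} did this for randomized learners that barely improve on brute force. Arunachalam, Grilo, Gur, Oliveira, and Sundaram \cite{AGG21} extended the result to quantum learners, and so opened a route from quantum algorithm design to lower bounds against classical circuits.

The quantum proof is long. Classical reductions in this area fix the coins of a randomized procedure and then study the resulting deterministic circuit. The outcomes of measurements cannot be fixed in this way, and much of \cite{AGG21} is devoted to redoing the analysis of a list-decoding algorithm without that step. This raises a question:

\begin{center}
\emph{Does the quantum theorem need a harder proof than the classical one?}
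\end{center}

We show that it does not. The elementary argument given here proves both theorems at once.

\subsection{Main result}\label{sec:main}

We work in the setting of \cite{AGG21}, which we recall first.

\paragraph{Quantum learning.} A time-$T$ learner is a uniform family of quantum circuits with at most $T(n)$ gates, which may include oracle gates $|x,b\rangle \mapsto |x, b \oplus f(x)\rangle$ for an unknown $f \colon \{0,1\}^n \to \{0,1\}$. Its measured output describes a hypothesis $h$, which is a classical or quantum circuit without oracle gates. The hypothesis has \emph{advantage} $\gamma$ if $\Pr[h(x) = f(x)] \geq 1/2 + \gamma$, over a uniform $x$ and the measurement made by $h$.

\paragraph{Complexity theory.} Let $\mathsf{E} = \mathsf{DTIME}[2^{O(n)}]$ and $\BQE = \mathsf{BQTIME}[2^{O(n)}]$. We write $\CC[s]$ for the $n$-bit functions with $\CC$-circuits of size at most $s(n)$, and also for the languages that have such circuits at all large lengths. For general Boolean circuits we write $\SIZE[s]$. As in \cite{AGG21}, a \emph{circuit class} $\CC$ is required to satisfy two conditions:
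\begin{itemize}
\item[(\emph{i})] $\CC$-circuits of size $s$ can be simulated by general circuits of size $\poly(s)$.
\item[(\emph{ii})] Setting some inputs of a function to constants does not increase its $\CC$-circuit size.
\end{itemize}

\begin{maintheorem}[{\cite[Theorem 1]{AGG21}}]\label{thm:main}
The following holds for an absolute constant $\lambda \geq 1$. Let $\CC$ be a circuit class, and let $\gamma \colon \mathbb{N} \to [0,1/2]$ and $T \colon \mathbb{N} \to \mathbb{N}$ be such that
\[
\gamma(n) \geq \lambda \cdot 2^{-n/2} \qquad\text{and}\qquad T(n) \leq \frac{\gamma(n)^2 \cdot 2^n}{\lambda n}.
\]
Assume that for each $k \geq 1$ some time-$T$ quantum learner, given any target in $\CC[n^k]$, outputs a hypothesis of advantage $\gamma(n)$ with probability at least $1/100$. Then $\BQE \nsubseteq \CC[n^k]$ for all $k \geq 1$.
\end{maintheorem}

The formal restatement in \cite[Theorem 3.7]{AGG21} asks in addition that $\gamma$ and $T$ be constructive. We will not need this.

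\subsection{Techniques}

\subsubsection{The original proof and what we change}

The proof in \cite{AGG21} turns the learner into a natural property \cite{RR97}, and uses it to attack a Nisan--Wigderson generator \cite{NW94} based on the $\PSPACE$-complete language of Trevisan and Vadhan \cite{TV07}. A successful attack yields a weak predictor. The predictor is strengthened by the quantum Goldreich--Levin algorithm \cite{AC02} and by an extension of the direct product decoder of \cite{IJKW10} to ``inherently probabilistic'' circuits. These steps produce a good circuit only with small probability. Many candidates are therefore generated and tested, inside a recursion that manipulates descriptions of quantum circuits.

We keep the outline, which goes back to Impagliazzo and Wigderson \cite{IW01}, and make two changes.

\paragraph{Tables of values instead of circuits.} The recursion does not need to output a circuit. It is enough to have an algorithm that computes a function from its values on a list of points chosen \emph{before the input is known}. We call such algorithms \emph{oblivious}. They compose freely, because every call to a subroutine can bring its own fresh list. Each reduction is then a single random experiment whose analysis is an average over all its choices. There are no good choices to find and no candidates to test.

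\paragraph{A second moment instead of list decoding.} The decoder of \cite{IJKW10} is designed to work without access to correct values of the function. An oblivious algorithm does have correct values at random points, so an XOR lemma is enough. We prove a version in which nothing is fixed: run the weak predictor twice, on tuples that share a random prefix, and multiply the two answers. The analysis (Lemma~\ref{lem:moment}) takes a few lines. With the majority vote of Lemma~\ref{lem:xor}, it replaces Sections 4.2 and 4.3 of \cite{AGG21}.

\subsubsection{Overview of the proof of Theorem \ref{thm:main}}

Suppose that $\BQE \subseteq \CC[n^k]$. The learner then gives a test that tells truth tables of polynomial-size circuits from random strings. From the test we obtain, in turn, oblivious algorithms running in time $2^{O(n)}$ that compute
\begin{enumerate}
\item any function with small circuits, with correlation $2^{-2n}$ (Lemma~\ref{lem:nw});
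\item any such function, with error $1/\poly(n)$ on a random input (Lemma~\ref{lem:xor});
\item any low-degree polynomial with small circuits, on every input (Lemma~\ref{lem:line}).
\end{enumerate}
A polynomial-space computation is captured by a chain of low-degree polynomials, each easily evaluated from the one before (Lemma~\ref{lem:chain}). We draw a list of points for each polynomial and fill in the tables of values in order. This gives $\PSPACE \subseteq \BQE \subseteq \CC[n^k]$, which diagonalization rules out.

\subsection{Directions and open problems}

We reprove only the main theorem of \cite{AGG21}. The pseudorandom generator and the list-decoding theorem of that paper are of interest in their own right, and our proof bypasses them. One ingredient that we have not been able to remove is the use of low-degree polynomials.

\begin{question}
Can Theorem~\ref{thm:main} be proved without arithmetization?
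\end{question}

\subsection{Related work}

Fortnow and Klivans \cite{FK09} first derived circuit lower bounds from learning algorithms. The plan of using a randomized learner to collapse a large class, and then diagonalizing, comes from their work and from Klivans, Kothari, and Oliveira \cite{KKO13}. It rests on the bootstrapping argument of \cite{IW01,TV07}. Carmosino, Impagliazzo, Kabanets, and Kolokolova \cite{CIKK16} obtained learners from natural properties by combining the Nisan--Wigderson reconstruction with hardness amplification. Steps 1 and 2 above are a version of their theorem, which is also central to \cite{OS17}.

To our knowledge, \cite{AGG21} contains the only previous proof of Theorem~\ref{thm:main}. The later lower bounds of Chia, Chou, Zhang, and Zhang \cite{CCZZ22} and of Chia, Liang, and Song \cite{CLS24} invoke its generator. Oliveira \cite{Oli26} recently showed that every Boolean function can be learned with advantage $\gamma$ in quantum time $\poly(n) \cdot \gamma^2 2^n$, so the time bound in the theorem is within a polynomial factor of what a generic learner achieves. Goldberg, Nanashima, and Oliveira \cite[Section 7]{GNO26} survey the area.

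XOR lemmas whose reductions use labelled random examples are well known \cite{Lev87,GNW95,HS11}. Bostanci, Qian, Spooner, and Yuen \cite{BQSY24} prove a quantum XOR lemma, and Viola \cite{Vio26} gives very short proofs for circuits. Our argument is a second-moment variant of Levin's isolation argument \cite{Lev87}. We have not seen it in this form, but we claim no new XOR bound.

The other tools are standard, and we prove them to keep the paper self-contained. They are the counting argument of \cite[Theorem 3.1]{AGG21}, diagonalization in the style of Kannan \cite{Kan82}, the designs and hybrid argument of \cite{NW94}, and self-correction along lines \cite{BF90,Lip91}. In place of the language of \cite{TV07} we use the repeated-squaring form of the arithmetization behind $\mathsf{IP} = \PSPACE$ \cite{Sha92}; see, for example, \cite{BM00}.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes conventions. Section~\ref{sec:lb} derives Theorem~\ref{thm:main} from a conditional simulation of $\PSPACE$. Section~\ref{sec:tools} develops the tools for that simulation, and Section~\ref{sec:sim} carries it out.

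\section{Preliminaries}\label{sec:prelim}

\subsection{Basic definitions and notation}

Throughout, $\mathbb{N} = \{1,2,\dots\}$, the integer $n$ is sufficiently large, $N = 2^n$, and $p$ is a prime. From now on Boolean functions take values in $\pmo$. We identify $\{0,1\}^n$ with $\{0,\dots,N-1\}$, and an $n$-bit function with its truth table $y \in \pmo^N$. Random choices are uniform and independent unless stated otherwise.

\begin{lemma}[Hoeffding's inequality \cite{Hoe63}]
Let $S$ be a sum of $R$ independent $\pmo$-valued random variables, and let $\theta \geq 0$. Each of the events $S \geq \E[S] + \theta$ and $S \leq \E[S] - \theta$ has probability at most $e^{-\theta^2/(2R)}$.
\end{lemma}

\subsection{Quantum computation}

We describe algorithms as classical randomized procedures that may run a quantum circuit on a classical input and measure the result. Separate runs use fresh qubits, so they are independent given their inputs. Such a procedure can be compiled into a uniform family of quantum circuits with polynomial overhead. Our procedures draw $2^{O(n)}$ samples from sets of size at most $N$. Implementing each draw with $n^2$ fair coins changes the output distribution by $o(1)$, so we treat the draws as exact.

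As in \cite{AGG21}, the running time of a learner bounds the size of its hypothesis. A circuit with $n$ inputs and $T \leq 2^n$ gates can be written down with $O(n)$ bits per gate. Hence there is an absolute constant $\kappa$ such that the hypotheses in Theorem~\ref{thm:main} have description length $|h| \leq \kappa n T$. We prove the theorem with
\[
\lambda = 2(\kappa + 1).
\]

\subsection{Quantum natural properties}

The following weak form of natural property is all that we need.

\begin{definition}[Tests]
A \emph{test against size $n^a$} is a quantum algorithm $\calD$ that takes $y \in \pmo^N$, runs in time $2^{O(n)}$, and outputs $\pm 1$. For all large $n$ and every $y \in \SIZE[n^a]$ it must satisfy
\[
\E[\calD(y)] \;\geq\; \E_{r \in \pmo^N}[\calD(r)] + \frac{1}{100}.
\]
\end{definition}

\subsection{Oblivious algorithms}\label{sec:oblivious}

A function on $\F_p^m$, with values in $\pmo$ or in $\F_p$, is \emph{$c$-small} if $p, m \leq n^c$ and it is computed by a Boolean circuit of size at most $n^c$. Our algorithms are given $n$, $p$, and $m$, but never this circuit. Constants hidden in $2^{O(n)}$ may depend on $c$.

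\begin{definition}[Oblivious algorithms]
An \emph{oblivious algorithm} $\calA^f$ has two phases, each running in time $2^{O(n)}$.
\begin{itemize}
\item The \emph{query phase} is classical. It tosses coins and outputs a list of points, seeing neither the input nor the oracle $f$.
\item The \emph{answer phase} may be quantum. It receives those coins, the values of $f$ on the list, and an input $x$. It has no other access to $f$.
\end{itemize}
A \emph{run} of $\calA^f$ on $x$ executes both phases with fresh randomness. Probabilities involving $\calA^f(x)$ are taken over the whole run.
\end{definition}

Oblivious algorithms compose. Consider a classical procedure that takes $2^{O(n)}$ steps, among them runs of $\calA^f$ on inputs of its choice and queries to $f$ at points that depend only on its coins. This procedure is again oblivious, since it can perform the query phases of all the runs at the start and concatenate the lists. Similarly, if each value of $g$ is efficiently computed from nonadaptive queries to $f$, then an oblivious algorithm with oracle $g$ gives one with oracle $f$.

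\section{Lower bounds from learning algorithms}\label{sec:lb}

\subsection{Natural properties from quantum learning algorithms}

\begin{lemma}\label{lem:test}
Assume the hypotheses of Theorem~\ref{thm:main}, and suppose that $\mathsf{E} \subseteq \CC[n^k]$ for some $k$. Then for every $a \geq 1$ there is a test against size $n^a$.
\end{lemma}

\begin{proof}
Consider the strings $1^n 0 u w$ such that $w$ describes a circuit accepting $u \in \{0,1\}^n$. They form a language in $\mathsf{E}$, and hence in $\CC[n^k]$. Fixing all bits except $u$ and using condition (\emph{ii}) shows that $\SIZE[n^a] \subseteq \CC[n^{(a+2)k}]$. Take the learner for the latter class. On input $y$, the test proceeds as follows.
\begin{enumerate}
\item Run the learner, implementing its oracle gates from the table $y$. Let $h$ be its output. If $h$ does not describe a hypothesis, output $-1$.
\item Run $h$ once on each $u \in \{0,1\}^n$, obtaining $h_u \in \pmo$. Let $S_h = \sum_u y_u h_u$.
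\item Output $+1$ if $S_h \geq \theta_h := \sqrt{2N(|h| + n)}$, and output $-1$ otherwise.
\end{enumerate}
This takes time $2^{O(n)}$.

Suppose that $y$ is uniform. For any \emph{fixed} $h$, the sum $S_h$ consists of $N$ independent uniform signs, so $\Pr[S_h \geq \theta_h] \leq e^{-|h|-n}$. The probability of output $+1$ is therefore
\[
\sum_h \E_y\Big[\Pr[\text{the learner outputs } h \mid y] \cdot \Pr[S_h \geq \theta_h \mid y]\Big]
\;\leq\; \sum_h e^{-|h|-n} \;\leq\; \sum_{\ell \geq 0} 2^\ell e^{-\ell-n} \;<\; 4e^{-n}.
\]

Now fix $y \in \SIZE[n^a]$. With probability at least $1/100$ the hypothesis has advantage $\gamma$, which means that $\E[S_h] \geq 2\gamma N$. For such an $h$ we have
\[
\gamma^2 N \;\geq\; \lambda n T \;\geq\; 2(|h| + n).
\]
Thus $\theta_h \leq \gamma N$, and Hoeffding's inequality gives $\Pr[S_h < \theta_h] \leq e^{-\gamma^2 N/2} \leq e^{-n}$. The two expected outputs differ by at least $2\big((1 - e^{-n})/100 - 4e^{-n}\big) \geq 1/100$.
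\end{proof}

\subsection{Circuit lower bounds from natural properties}

The next statement is the core of the argument. We prove it in Section~\ref{sec:sim}.

\begin{theorem}[Conditional simulation of $\PSPACE$]\label{thm:sim}
Suppose that there is a test against size $n^a$ for every $a \geq 1$, and that $\mathsf{E} \subseteq \Ppoly$. Then $\PSPACE \subseteq \BQE$.
\end{theorem}

\begin{lemma}[Diagonalization]\label{lem:diag}
For every $b \in \mathbb{N}$, $\PSPACE \nsubseteq \SIZE[n^b]$.
\end{lemma}

\begin{proof}
For large $n$ there are fewer than $2^{n^{b+1}}$ circuits of size at most $n^b$, and $n^{b+1} \leq N$. So some string of length $n^{b+1}$ is not a prefix of any of their truth tables. Exhaustive search finds the first such string in polynomial space. Extend it by a constant to a truth table, and let this table define the language at length $n$.
\end{proof}

\subsection{Non-trivial quantum learning yields lower bounds}

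\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\BQE \subseteq \CC[n^k]$. By condition (\emph{i}), $\BQE \subseteq \SIZE[n^b]$ for some $b$. Since $\mathsf{E} \subseteq \BQE$, we have $\mathsf{E} \subseteq \Ppoly$, and Lemma~\ref{lem:test} provides tests against every polynomial size. Theorem~\ref{thm:sim} now gives $\PSPACE \subseteq \BQE \subseteq \SIZE[n^b]$, contradicting Lemma~\ref{lem:diag}.
\end{proof}

\begin{remark}
The only quantum steps in the whole proof are the runs of the learner and its hypothesis in Lemma~\ref{lem:test}. If both are classical, the same proof gives $\mathsf{BPE} \nsubseteq \CC[n^k]$, as in \cite{OS17}.
\end{remark}

\section{Technical tools}\label{sec:tools}

Lemmas~\ref{lem:nw}, \ref{lem:xor}, and \ref{lem:line} assume that there is a test against size $n^a$ for every $a \geq 1$.

\subsection{Nisan--Wigderson reconstruction}

\begin{lemma}[Weak prediction]\label{lem:nw}
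For every $c$ there is an oblivious algorithm $\calA$ such that, for every $c$-small $g \colon \F_p^m \to \pmo$,
\[
\E_{x,\,\calA}\big[\calA^g(x)\, g(x)\big] \;\geq\; 2^{-2n}.
\]
\end{lemma}

\begin{proof}
Let $q$ be the least prime with $q \geq \max(p,m)$. By Bertrand's postulate, $q \leq 2n^c$. For $0 \leq u < N$, let $\pi_u$ be the polynomial over $\F_q$ whose coefficients are the base-$q$ digits of $u$, and let
\[
I_u = \{(i, \pi_u(i)) : i \in [m]\} \;\subseteq\; [m] \times \F_q .
\]
These polynomials are distinct and have degree at most $\log_q N$. Hence $|I_u \cap I_v| \leq \log_q N$ for $u \neq v$.

A \emph{seed} is a map $z \colon [m] \times \F_q \to \F_p$. Write $z|_u \in \F_p^m$ for its values on $I_u$, ordered by $i$, and define $y \in \pmo^N$ by $y_u = g(z|_u)$. For each fixed seed, $u \mapsto y_u$ is computed by a circuit that evaluates $\pi_u$ at $m$ points, looks up the results in a hardwired copy of $z$, and applies the circuit for $g$. So $y \in \SIZE[n^a]$ for a constant $a$ that depends only on $c$. Let $\calD$ be a test against this size. For $r \in \pmo^N$ and $0 \leq u \leq N$, define the hybrid
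\[
y^{(u)} = (y_0, \dots, y_{u-1}, r_u, \dots, r_{N-1}).
\]

\emph{Query phase.} Choose at random an index $u < N$, a string $r$, and the values of $z$ outside $I_u$. For each $v < u$, the point $z|_v$ now has at most $p^{\log_q N} \leq N$ possible completions. List all of them, for a total of at most $N^2$ points.

\emph{Answer phase.} On input $x$, complete the seed by setting $z|_u = x$. Look up $y_0, \dots, y_{u-1}$ among the listed values, and output $r_u \cdot \calD(y^{(u)})$.

When $x$ is uniform, $z$ is uniform and independent of $(u,r)$, and $g(x) = y_u$. Fix $u$ and $z$. With probability $1/2$ we have $r_u = y_u$, and then $1 + r_u y_u = 2$ and $y^{(u)} = y^{(u+1)}$. Otherwise $1 + r_u y_u = 0$. As $y^{(u+1)}$ does not depend on $r_u$, this shows that
\[
\E\big[(1 + r_u y_u)\, \calD(y^{(u)})\big] = \E\big[\calD(y^{(u+1)})\big].
\]
Subtracting $\E[\calD(y^{(u)})]$ and averaging over $z$ and $u$, we get
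\[
\E\big[\calA^g(x)\, g(x)\big]
= \frac1N \sum_{u=0}^{N-1} \E\big[\calD(y^{(u+1)}) - \calD(y^{(u)})\big]
= \frac{\E[\calD(y)] - \E[\calD(r)]}{N}
\geq \frac{1}{100N} \geq 2^{-2n}. \qedhere
\]
\end{proof}

\subsection{Hardness amplification by a second moment}

The second moment of a bounded martingale that starts at $\varepsilon$ can grow by a total factor of at most $1/\varepsilon^2$. If there are many steps, a typical step barely changes it. The next lemma makes use of this.

\begin{lemma}\label{lem:moment}
Let $X_1, \dots, X_K$ be independent and uniform in a finite set $\Omega$. Let $Z \colon \Omega^K \to [-1,1]$ have mean at least $\varepsilon > 0$. Define
\[
Z_j = \E[Z(X_1,\dots,X_K) \mid X_1, \dots, X_j]
\qquad\text{and}\qquad
H_j(x) = \E[Z_{j-1} Z_j \mid X_j = x].
\]
Then
\[
\Pr_{j \in [K],\; x \in \Omega}\big[H_j(x) < \varepsilon^2/2\big] \;\leq\; \frac{8 \log_2(1/\varepsilon)}{K}.
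\]
\end{lemma}

\begin{proof}
Let $V_j = \E[Z_j^2]$, so that $\varepsilon^2 \leq V_j \leq 1$. Since $Z_j$ averages to $Z_{j-1}$ over $X_j$, we have $\E_x[H_j(x)] = V_{j-1}$. Since $Z_{j-1}$ is independent of $X_j$, Cauchy--Schwarz gives
\[
H_j(x)^2 \leq V_{j-1} \cdot \E[Z_j^2 \mid X_j = x],
\qquad\text{and so}\qquad
\E_x\big[H_j(x)^2\big] \leq V_{j-1} V_j .
\]
By Chebyshev's inequality,
\[
\beta_j := \Pr_x\big[H_j(x) < \varepsilon^2/2\big]
\;\leq\; \Pr_x\big[H_j(x) < V_{j-1}/2\big]
\;\leq\; \frac{V_{j-1}V_j - V_{j-1}^2}{(V_{j-1}/2)^2}
\;=\; 4\Big(\frac{V_j}{V_{j-1}} - 1\Big).
\]
Thus $V_j/V_{j-1} \geq 1 + \beta_j/4 \geq 2^{\beta_j/4}$, where the last step uses $0 \leq \beta_j \leq 1$. The product of these ratios is $V_K/V_0 \leq \varepsilon^{-2}$. Hence $\sum_j \beta_j \leq 8 \log_2(1/\varepsilon)$.
\end{proof}

\begin{lemma}[Strong prediction]\label{lem:xor}
For every $c$ there is an oblivious algorithm $\calB$ such that, for every $c$-small $f \colon \F_p^m \to \pmo$,
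\[
\Pr_{x,\,\calB}\big[\calB^f(x) \neq f(x)\big] \;\leq\; \frac{1}{3p^2}.
\]
\end{lemma}

\begin{proof}
Let $\Omega = \F_p^m$, $\varepsilon = 2^{-2n}$, and $K = 96np^2$. The function $g(x_1, \dots, x_K) = f(x_1) \cdots f(x_K)$ on $\Omega^K = \F_p^{mK}$ is $c'$-small for a constant $c'$ that depends only on $c$. Let $\calA$ be the algorithm of Lemma~\ref{lem:nw} for $c'$. Then the function
\[
Z(\ba) = g(\ba) \cdot \E_{\calA}\big[\calA^g(\ba)\big] \qquad (\ba \in \Omega^K)
\]
takes values in $[-1,1]$ and has mean at least $\varepsilon$. Define $Z_j$ and $H_j$ as in Lemma~\ref{lem:moment}.

On input $x$, algorithm $\calB$ picks one random $j \in [K]$. It then casts $R = 2^{9n}$ independent votes and outputs their majority, breaking ties arbitrarily. A vote is produced as follows.
\begin{enumerate}
\item Choose random tuples $\ba, \bb \in \Omega^K$ that share their first $j-1$ entries and are otherwise independent. Then overwrite the $j$-th entry $a_j$ of $\ba$ with $x$.
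\item Using two independent runs of $\calA$, vote
\[
\calA^g(\ba) \cdot \prod_{i \neq j} f(a_i) \;\cdot\; \calA^g(\bb)\, g(\bb).
\]
\end{enumerate}
Outside the runs of $\calA$, the oracle $f$ is needed only at points that do not depend on $x$. So $\calB$ is oblivious by Section~\ref{sec:oblivious}.

Fix $j$ and $x$. Multiplying a vote by $f(x)$ gives
\[
\big(\calA^g(\ba)\, g(\ba)\big) \cdot \big(\calA^g(\bb)\, g(\bb)\big).
\]
Given the shared prefix, the two factors are independent. Their means are $Z_j(a_1, \dots, a_{j-1}, x)$ and $Z_{j-1}(a_1, \dots, a_{j-1})$. Averaging over the prefix, we find that
\[
\E[f(x) \cdot \text{vote}] = H_j(x).
\]
By Lemma~\ref{lem:moment}, this is at least $\varepsilon^2/2$ for all but a fraction $16n/K = 1/(6p^2)$ of the pairs $(j,x)$. When it is, Hoeffding's inequality shows that the majority is wrong or tied with probability at most $e^{-R\varepsilon^4/8} = e^{-2^n/8} \leq 1/(6p^2)$. Adding the two error terms proves the lemma.
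\end{proof}

\subsection{Self-reducibility}

For polynomials of low degree, correctness on most inputs gives correctness on all inputs.

\begin{lemma}[Random self-reduction]\label{lem:line}
For every $c$ there is an oblivious algorithm $\calW$ such that, for every $c$-small polynomial $P \colon \F_p^m \to \F_p$ of total degree at most $p-2$, and for every $x \in \F_p^m$,
\[
\Pr_{\calW}\big[\calW^P(x) \neq P(x)\big] \;\leq\; e^{-n^2}.
\]
\end{lemma}

\begin{proof}
We have $\sum_{\tau \in \F_p} \tau^i = 0$ for $0 \leq i \leq p-2$. So for every $r \in \F_p^m$, the polynomial $\tau \mapsto P(x + \tau r)$ sums to zero over $\F_p$. That is,
\begin{equation}\label{eq:line}
P(x) = -\sum_{\tau \neq 0} P(x + \tau r).
\end{equation}
Define $f \colon \F_p^{m+1} \to \pmo$ by setting $f(v,b) = 1$ exactly when $P(v) = b$. This function is $c'$-small for a constant $c'$ that depends only on $c$. Let $\calB$ be the algorithm of Lemma~\ref{lem:xor} for $c'$.

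A \emph{trial} picks a random $r$ and runs $\calB^f$ on $(x + \tau r, b)$ for all $\tau \neq 0$ and all $b \in \F_p$. If for each $\tau$ exactly one value $b_\tau$ gets the answer $1$, the trial returns $-\sum_{\tau \neq 0} b_\tau$. Otherwise it returns $0$. For each $\tau \neq 0$ the point $x + \tau r$ is uniform, so the expected number of errors among the $p$ runs for this $\tau$ is at most $p/(3p^2)$. Hence with probability at least $2/3$ no run errs, and then the trial returns $P(x)$ by \eqref{eq:line}.

Algorithm $\calW$ outputs the most frequent result of $18n^2$ independent trials. It is oblivious by Section~\ref{sec:oblivious}, and it errs with probability at most $e^{-n^2}$ by Hoeffding's inequality.
\end{proof}

The last tool is unconditional and purely classical.

\begin{lemma}[Downward self-reduction]\label{lem:chain}
Let $L \in \PSPACE$. For each $n$ there are $p, m, t \leq \poly(n)$ and polynomials $P_0, \dots, P_t \colon \F_p^m \to \F_p$ of total degree at most $p-2$ such that each of the following can be done in deterministic time $\poly(n)$.
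\begin{itemize}
\item[\emph{(a)}] Compute $p$, $m$, and $t$, and evaluate $P_0$ at a given point.
\item[\emph{(b)}] Given $i \geq 1$ and $v \in \F_p^m$, find points $v', v''$ and an operation $\circ \in \{+, \times\}$ such that $P_i(v) = P_{i-1}(v') \circ P_{i-1}(v'')$.
\item[\emph{(c)}] Given $w \in \{0,1\}^n$, find a point $v_w$ such that $w \in L$ if and only if $P_t(v_w) = 1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a one-tape machine that decides $L$ in polynomial space and has a unique accepting configuration. Encode its configurations on inputs of length $n$ by $s = \poly(n)$ bits, cell by cell, with the state stored in the scanned cell. Let $\sigma \colon \{0,1\}^s \to \{0,1\}^s$ apply one step of the machine and leave halting configurations unchanged, with the local update rule extended arbitrarily to ill-formed strings. Each output bit $\sigma_i$ depends on $O(1)$ input bits, so it is given by an integer polynomial of degree $O(1)$. Define integer polynomials in $s$-tuples of variables $x$ and $y$ by
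\[
M_0(x,y) = \prod_{i=1}^s \big(1 - (y_i - \sigma_i(x))^2\big),
\qquad
M_{j+1}(x,y) = \sum_{z \in \{0,1\}^s} M_j(x,z)\, M_j(z,y).
\]
By induction, on Boolean inputs $M_j(x,y)$ is $1$ if $y = \sigma^{2^j}(x)$ and is $0$ otherwise. Let $d = O(s)$ bound the degree of $M_0$. Again by induction, $M_j$ has degree at most $d$ in the tuple $x$ and at most $d$ in the tuple $y$.

Now perform each sum one variable at a time. For $0 \leq j < s$ and $0 \leq i \leq s$, let
\[
Q_{j,i}(x,y,z_1,\dots,z_i) = \sum_{z_{i+1}, \dots, z_s \in \{0,1\}} M_j(x,z)\, M_j(z,y).
\]
This polynomial has total degree at most $4d$. Moreover,
\[
Q_{j,s} = M_j(x,z)\, M_j(z,y), \qquad
Q_{j,i-1} = Q_{j,i}|_{z_i = 0} + Q_{j,i}|_{z_i = 1}, \qquad
Q_{j,0} = M_{j+1}.
\]
Let $p$ be the least prime with $p \geq 4d+2$, and let $P_0, \dots, P_t$ be the sequence
\[
M_0,\quad Q_{0,s}, \dots, Q_{0,0},\quad Q_{1,s}, \dots, Q_{1,0},\quad \dots,\quad Q_{s-1,s}, \dots, Q_{s-1,0},
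\]
reduced modulo $p$ and viewed as polynomials in all $m = 3s$ variables. Items (a) and (b) follow from the formulas above. For (c), note that $P_t = M_s$ and that the machine halts within $2^s$ steps. Take for $x$ the initial configuration on $w$, for $y$ the accepting configuration, and $z = 0$.
\end{proof}

\section{A conditional quantum simulation of polynomial space}\label{sec:sim}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $L \in \PSPACE$, and take $P_0, \dots, P_t$ from Lemma~\ref{lem:chain}. By (a) and (b), all these polynomials can be tabulated on $\F_p^m$ in time $2^{\poly(n)}$. So the bits of $P_i(v)$, as a function of $(1^n, i, v)$, form a language in $\mathsf{EXP}$. By padding, $\mathsf{E} \subseteq \Ppoly$ implies $\mathsf{EXP} \subseteq \Ppoly$. Hence there is a single constant $c$ such that every $P_i$ is $c$-small. Let $\calW$ be the algorithm of Lemma~\ref{lem:line} for this $c$.

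On input $w \in \{0,1\}^n$, we decide $L$ as follows.
\begin{enumerate}
\item Run the query phase of $\calW$ independently $t$ times. This gives coins $\rho_0, \dots, \rho_{t-1}$ and lists $\Lambda_0, \dots, \Lambda_{t-1}$. Let $\Lambda_t$ consist of the single point $v_w$.
\item Compute the table of $P_0$ on $\Lambda_0$ using (a).
\item For $i = 1, \dots, t$, compute a table for $P_i$ on $\Lambda_i$. By (b), each entry requires two values of $P_{i-1}$. Obtain each of them by calling the answer phase of $\calW$ with the coins $\rho_{i-1}$ and the table already computed on $\Lambda_{i-1}$.
\item Accept if the value computed for $P_t(v_w)$ is $1$.
\end{enumerate}
The coins and tables are classical, so they can be reused. All the lists $\Lambda_0, \dots, \Lambda_{t-1}$ come from the same query phase, so one bound $2^{O(n)}$ applies to each of them. The algorithm therefore makes $2^{O(n)}$ calls and runs in time $2^{O(n)}$.

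For correctness, consider an ideal execution that draws the same lists and makes the same calls, but hands every call the true table. The input of a call at stage $i$ is determined by $\Lambda_i$, so it is independent of $\rho_{i-1}$. Given $\Lambda_i$, that call and the query phase that produced $\rho_{i-1}$ together form a run of $\calW^{P_{i-1}}$ on a fixed input. By Lemma~\ref{lem:line}, the call errs with probability at most $e^{-n^2}$. By a union bound, the ideal execution contains an error with probability at most $2^{O(n)} e^{-n^2} = o(1)$.

Up to and including the first wrong answer, the real and ideal executions have the same distribution. So with probability $1 - o(1)$ every table in the real execution is correct, and by (c) the algorithm decides whether $w \in L$. The finitely many small lengths are handled by a lookup table. Thus $L \in \BQE$.
\end{proof}

\end{document}
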